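# How Much of the Primary Message Does Partial Decode-Forward Binning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partial decode-forward binning, a cognitive sender learns one part of the primary message and precodes against the codeword of that part. We ask how small this part can be if nothing is to be lost against full cognition. We study the Gaussian channel with weak interference at the primary receiver, at the corner where the cognitive user has its interference-free rate. We assume that the primary signal reaches the cognitive receiver but is too weak to be decoded there.

Let $q$ be the primary power at the cognitive receiver, multiplied by the square of Costa's coefficient and divided by the cognitive power. Outside an explicit bounded interval of primary powers, the largest rate that can be withheld from the cognitive sender is exactly $\frac12\log^+q$. Inside the interval we determine it to within half a bit. For $q>1$, a lattice coset of the primary codeword is enough to cancel the whole codeword, and the required knowledge stays bounded as the primary power grows. The converse holds for arbitrary codes and rests on a reflection identity for capacity-achieving dirty paper codes.

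In contrast, the boundary points that use coherent forwarding need the entire primary rate. For the two-phase half-duplex channel, under the same assumptions and outside the same interval, we also find the exact leading term of the loss at the corner as the overhearing gain grows.

## I. Introduction

The cognitive relay channel (CRC) has a primary pair $S_1$–$T_1$ and a cognitive pair $S_2$–$T_2$. The sender $S_2$ must acquire what it knows of the primary message by listening. Wu and Vu [1] propose partial decode-forward binning (PDF-binning) for this channel. The primary message is split, and $S_2$ decodes one part. It then forwards that part, bins against it, or does both, in a proportion set by a correlation factor $\rho$. The other parts reach $T_2$ as noise or have to be decoded there.

Listening is costly, so the decoded part should be small. In this paper, we ask for the smallest rate of this part with which the users can still attain a boundary point of the non-causal cognitive capacity region. We call it the *minimum cognition rate* of the point. The answers for binning and for forwarding turn out to be different.

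### A. Related work

*i) Full cognition:* Devroye, Mitran and Tarokh [2] introduce the cognitive channel. Wu, Vishwanath and Arapostathis [3] and Jovičić and Viswanath [4] find its capacity when the interference at $T_1$ is weak. Their scheme combines forwarding with Costa's dirty paper coding [5] and uses the whole primary message.

*ii) Limited cognition:* Chung, Sridharan, Vishwanath and Hwang [6] study partial message knowledge and find a part of the capacity region for a class of mixed-interference channels. Bagheri, Motahari and Khandani obtain the symmetric sum capacity with a one-way link to within two bits [7], and the region of the Z-channel with conferencing to within 1.71 bits per user [8]. Wang and Tse [9] give a constant gap for general conferencing transmitters. Cardone, Tuninetti, Knopp and Salim [10] give constant-gap results for half-duplex causal cognition. Approximations of this kind do not determine the link rate at which the loss becomes zero.

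*iii) Lattice strategies:* Our scheme is built from the lattice codes of Erez and Zamir [11] and the lattice precoder of Erez, Shamai and Zamir [12], which depends on the interference only modulo a lattice. Song and Devroye [13] use an intermediate lattice to describe a codeword partially in relaying. Philosof, Zamir, Erez and Khisti [14] and Zhu and Gastpar [15] use lattice alignment in dirty and cognitive networks. We take the required lattice chains from Ordentlich and Erez [16].

*iv) Corner points:* Polyanskiy and Wu [17] settle Costa's corner of the interference channel by coupling a good code, observed in noise, to a Gaussian vector. We use this technique throughout. Their theorem also implies a lower bound on the cognition rate, which ours strictly improves (Remark 3).

### B. Summary of main results

Logarithms are natural, and $C(x)=\frac12\log(1+x)$. The gain from $S_1$ to $T_2$ is $a$, the gain from $S_2$ to $T_1$ is $b$, and the powers are $P_1,P_2>0$. Define

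$$s=\frac{P_1}{1+b^2P_2},\qquad q=\frac{a^2P_1P_2}{(1+P_2)^2},\qquad q_0=\min\{q,1/q\},\qquad \eta=\frac{s-q}{1+s}.$$

For $|b|\le1$, the corner of the fully cognitive region is $(C(s),C(P_2))$. Let $B^*$ be its minimum cognition rate. If $a=0$, then $B^*=0$. The same holds if $a^2(1+b^2P_2)\ge1+P_2$, because $T_2$ can then decode the primary message first. We therefore assume

$$|b|\le 1,\qquad 0<a^2(1+b^2P_2)<1+P_2. \tag{1}$$

This gives $q+q/P_2<s$ and $0<\eta<1$.

*1) Binning:* Under (1), if $q_0\le\eta$, then

$$B^*=C(s)-\tfrac12\log^+q,\qquad \log^+q=\max\{\log q,0\}.$$

If $q_0>\eta$, this rate is achievable and is within half a bit of $B^*$ (Theorems 1 and 2).

*2) Forwarding:* If $0<|b|\le1$, every boundary point with $\rho>0$ has minimum cognition rate equal to its primary rate (Theorem 3).

*3) Half-duplex channel:* Under (1) and $q_0\le\eta$, the distance from the corner to the capacity region of the two-phase CRC with overhearing gain $c\to\infty$ is $(KB^*+o(1))/\log c$. The constant $K$ is an explicit function of $P_2$ (Theorem 4).

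## II. Channel Models

### A. Partial cognition model

The channel is

$$Y_1=X_1+bX_2+Z_1,\qquad Y_2=aX_1+X_2+Z_2, \tag{2}$$

with independent standard Gaussian noises. Signals denote vectors of length $n$. We write $\langle M,M'\rangle=\frac1n\mathbb E[M\cdot M']$ and $\|M\|^2=\langle M,M\rangle$. A code consists of the following:

- Independent uniform messages $W_1,W_2$, and a function $V$ of $W_1$ that is given to $S_2$ in advance.
- Encoders $X_1(W_1)$ and $X_2(W_2,V)$ with $\|X_i\|^2\le P_i$.
- Decoders that estimate $W_i$ from $Y_i$.

Consider sequences of codes whose rates tend to $(R_1,R_2)$ and whose average error probability tends to zero. The minimum cognition rate of $(R_1,R_2)$ is the infimum, over these sequences, of $\limsup\frac1n\log|\mathcal V|$, where $\mathcal V$ is the range of $V$.

Our converses allow more. There $V$ may be any noisy observation of $W_1$ such that $(W_1,V)$ is independent of $(W_2,Z_1,Z_2)$, and only $\frac1nI(W_1;V)$ is charged.

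With $V=W_1$ and $|b|\le1$, the boundary of the capacity region is traced by the points [3], [4]

$$R_1(\rho)=C\!\left(\frac{(\sqrt{P_1}+|b|\rho\sqrt{P_2})^2}{1+b^2(1-\rho^2)P_2}\right),\qquad R_2(\rho)=C\big((1-\rho^2)P_2\big),\qquad 0\le\rho\le1. \tag{3}$$

The corner is the point $\rho=0$.

### B. Half-duplex CRC model

This is the two-phase model of [1]. During the first $\tau n$ channel uses, $S_2$ is silent and observes $cX_1+Z$, where $Z$ is an independent standard Gaussian noise. During the remaining $\bar\tau n=(1-\tau)n$ uses, it sends a function of $W_2$ and these observations. The receivers observe (2) throughout, and powers are averaged over the whole block. The fraction $\tau$ may be optimized, but it is fixed before transmission.

## III. Coset Binning Scheme

In this scheme, $S_1$ uses a single lattice codeword instead of a superposition. The part of the message given to $S_2$ is the coset of this codeword modulo the precoding lattice.

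**Theorem 1.** *Under (1),*

$$B^*\le B^+:=C(s)-\tfrac12\log^+q .$$

*Remark 1.* For $q>1$, a message part of rate $\frac12\log q$ is unknown to $S_2$ and is not decoded by $T_2$, yet it causes no interference.

*Proof.* For $q\le1$, take $V=W_1$ and use (3). Let $q>1$, and put $\alpha=P_2/(1+P_2)$ and $g=\alpha a$. Then $g^2P_1=qP_2$.

A sequence of random vectors $M$ is *semi norm-ergodic* if $\Pr\{|M|^2>(1+\delta)\mathbb E|M|^2\}\to0$ for each $\delta>0$. By [16, Theorems 2 and 3], for any $p_1>\dots>p_k>0$ there are chains of nested lattices, ordered from coarse to fine, with these properties as $n\to\infty$:

- The second moment per dimension of the $i$th lattice tends to $p_i$. The rate of the $j$th lattice modulo the $i$th tends to $\frac12\log(p_i/p_j)$.
- Nearest-point decoding in the $i$th lattice is reliable under semi norm-ergodic noise of limiting power below $p_i$.
- A linear combination of a semi norm-ergodic vector and an independent vector uniform on one of the Voronoi cells is semi norm-ergodic.

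*1) Codebook generation:* Fix a small $\epsilon>0$. From one such chain, take $\Lambda_0,\Lambda,\Lambda_1,\Lambda_2$ with respective limiting second moments

$$(1-\epsilon)qP_2,\qquad (1-\epsilon)P_2,\qquad \frac{qP_2}{1+s},\qquad \frac{P_2}{1+P_2}.$$

If the last two values agree, let $\Lambda_1=\Lambda_2$. Since $1<q<s$, we have $\Lambda_0\subset\Lambda\subset\Lambda_1\cap\Lambda_2$. Identify $W_1$ with $t_1\in\Lambda_1/\Lambda_0$ and $W_2$ with $t_2\in\Lambda_2/\Lambda$, and set $V=t_1\bmod\Lambda$. The rates of $W_1,W_2,V$ tend to $C(s),C(P_2),B^+$, each plus $\frac12\log(1-\epsilon)$.

Let $D_1,D_2$ be independent dithers, uniform on the Voronoi cells of $\Lambda_0,\Lambda$.

*2) Encoding:* The senders transmit

$$X_1=g^{-1}\big([t_1+D_1]\bmod\Lambda_0\big),\qquad X_2=[t_2+D_2-V-D_1]\bmod\Lambda .$$

Because of the dithers, $gX_1$ and $X_2$ are uniform on their cells, and $X_1,X_2,t_1,t_2$ are independent. Since $\Lambda_0\subset\Lambda$, we have $gX_1\equiv V+D_1\pmod\Lambda$.

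*3) Decoding:* Receiver $T_2$ forms

$$\alpha Y_2-D_2\equiv t_2+(\alpha-1)X_2+\alpha Z_2\pmod\Lambda .$$

The limiting noise power is below $(1-\alpha)^2P_2+\alpha^2=P_2/(1+P_2)$, so $t_2$ is decoded reliably. With $\beta=s/(1+s)$, receiver $T_1$ forms

$$g\beta Y_1-D_1\equiv t_1+g\big((\beta-1)X_1+\beta bX_2+\beta Z_1\big)\pmod{\Lambda_0}.$$

The limiting noise power is below $g^2P_1\big((1-\beta)^2+\beta^2/s\big)=qP_2/(1+s)$, so $t_1$ is decoded reliably.

The events $|X_i|^2>nP_i$ have vanishing probability, and we replace such a codeword by zero. We then fix dither values with vanishing error probability and let $\epsilon\to0$. ∎

## IV. The Minimum Cognition Rate

### A. Converse at the corner

Define

$$B^-=\begin{cases}B^+,& q_0\le\eta,\\ B^+-C(q_0)+C(\eta q_0),& q_0>\eta.\end{cases}$$

**Theorem 2.** *Assume (1). If a sequence of encoders, with $V$ possibly noisy, satisfies*

$$\liminf\tfrac1nI(W_1;Y_1)\ge C(s),\qquad \liminf\tfrac1nI(W_2;Y_2)\ge C(P_2), \tag{4}$$

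*then $\liminf\frac1nI(W_1;V)\ge B^-$. Consequently $B^-\le B^*\le B^+$. In particular, $B^*=C(s)-\frac12\log^+q$ whenever $q_0\le\eta$.*

*Remark 2.* Range of the exact result.

- The ratio $r=q/s<1$ does not depend on $P_1$, and $\eta=q(1-r)/(q+r)$. Hence $q_0\le\eta$ holds if $q\le1-2r$ or $q\ge(1+r)/(1-r)$. Only a bounded interval of values of $P_1$ is left.
- Inside this interval we do not determine $B^*$ exactly. There $B^+-B^-<C(1)$, which is half a bit.
- For $q\le1-2r$, no positive rate can be withheld from $S_2$. As $P_1\to\infty$, on the other hand, $B^*\to\frac12\log(1/r)$.

*Remark 3.* Given $V$, the inputs are independent. So a code with cognition rate $B$ yields the rates $((R_1-B)^+,R_2)$ on the ordinary interference channel. For $|a|\le1$, the corner theorem of [17] then gives $B^*\ge C(s)-C(q+q/P_2)$. Theorem 2 is strictly stronger, since $B^->C(s)-C(q)$.

To prepare the proof, normalize the inputs as

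$$X=X_2/\sqrt{P_2},\qquad S=\operatorname{sgn}(a)X_1/\sqrt{P_1},\qquad U=X+\sqrt q\,S .$$

Up to scaling, $U$ is Costa's auxiliary variable. Here it is only a linear combination of the inputs, and no structure is assumed of the code. For $y>0$, put

$$L_y=\sqrt{q/y}\;U+\sqrt y\,S .$$

Then $Y_2=L_{q/P_2}+Z_2$.

Below, $N,N',N_1,N_2$ denote fresh standard Gaussian vectors. For linear forms $L,L'$ in $(X,S)$ with real coefficients, define

$$J(L,L')=\lim\tfrac1nI(X,S;\,L+N_1,\,L'+N_2\mid W_2),\qquad J(L)=J(L,0).$$

We work along a subsequence on which $\frac1nI(W_1;V)$ tends to its lower limit $B$ and all these limits exist. Such a subsequence exists by the Arzelà–Ascoli theorem, since Lemma 4(b) in Appendix A gives equicontinuity in the coefficients. Finally, let

$$\Phi(x)=J\big(\sqrt{x/(1+q)}\;U\big).$$

The next three lemmas assume (1) and (4). They are proved in Appendices B–D.

**Lemma 1.** *We have $\langle X,S\rangle\to0$, and $J(\sqrt y\,S)=C(y)$ for $0\le y\le s$. For all real $\lambda,\mu$,*

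$$J(\lambda X+\mu S)\le B+C(\mu^2). \tag{5}$$

**Lemma 2.** *If $q/P_2<y\le s-q$ and $0<z\le y$, then $J(L_z,\sqrt{y-z}\,S)=C(q+y)$.*

**Lemma 3 (Reflection identity).** *Let $m=\sqrt{s-q}$. For every real $\lambda$,*

$$J(\lambda U+mS)=C(s)-C(q)+\Phi(x_\lambda),\qquad x_\lambda=\frac{\big((1+q)\lambda+m\sqrt q\big)^2}{1+s}. \tag{6}$$

The right side of (6) is symmetric about $\lambda=-m\sqrt q/(1+q)$. On one side of this point lie the observations evaluated in Lemmas 1 and 2. On the other side lie observations dominated by $X$, which (5) bounds by the cognition rate.

*Proof of Theorem 2.* We use four values of $\lambda$, and write $\lambda U+mS=\lambda X+\mu S$.

| $\lambda$ | Observation | $x_\lambda$ |
|---|---|---|
| $0$ | $mS$ | $q\eta$ |
| $\sqrt q/m$ | $L_{s-q}$ | $q/\eta$ |
| $-m/\sqrt q$ | $\mu=0$ | $\eta/q$ |
| $-(m+1/m)/\sqrt q$ | $\mu=-1/m$ | $1/(q\eta)$ |

The first row and Lemma 1 give

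$$\Phi(q\eta)=C(s-q)+C(q)-C(s)=C(q\eta).$$

Since $\|U\|^2\le1+q+o(1)$, Lemma 4(a) shows that $\Phi\le C$. It also shows that $\Phi$ is nondecreasing and that $e^{2\Phi}$ is concave. Therefore

$$\Phi(x)=C(x)\quad\text{for }0\le x\le q\eta. \tag{7}$$

Lemma 2 gives $J(L_{s-q})=C(s)$, so the second row yields

$$\Phi(x)\ge C(q)\quad\text{for }x\ge q/\eta. \tag{8}$$

By (5), the last two rows give

$$B\ge C(s)-C(q)+\Phi(\eta/q), \tag{9}$$

$$B\ge C(s)-C(q)+\Phi\big(1/(q\eta)\big)-C(1/m^2). \tag{10}$$

If $q\le\eta$, then $\eta/q\ge q/\eta$. Hence (8) and (9) give $B\ge C(s)=B^+$.

If $1/q\le\eta$, then $1/(q\eta)\le q\eta$, so (7) applies in (10). Since

$$1+\frac1{q\eta}=\frac{(1+q)(1+m^2)}{qm^2},$$

we obtain $B\ge C(s)-\frac12\log q=B^+$.

In every case, $\Phi(\eta/q)\ge\Phi(\eta q_0)=C(\eta q_0)$ by (7), and $C(s)-C(q)=B^+-C(q_0)$. So (9) gives the bound for $q_0>\eta$.

Finally, reliable codes at the corner satisfy (4) by Fano's inequality. This gives $B^*\ge B^-$. ∎

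### B. Converse for forwarding

**Theorem 3.** *For any $a$, $0<|b|\le1$ and $0<\rho\le1$, the minimum cognition rate of the point (3) is $R_1(\rho)$.*

*Remark 4.* If (1) holds, $b\ne0$ and $q>1$, the minimum cognition rate is therefore discontinuous at $\rho=0$.

*Proof.* Taking $V=W_1$ gives achievability. For the converse, let $\bar X_i=\mathbb E[X_i|V]$. Fano's inequality gives

$$R_2(\rho)-o(1)\le\tfrac1nI(X_2;X_2+Z_2\mid W_1,V)\le C\big(P_2-\|\bar X_2\|^2\big).$$

Thus $\|\bar X_2\|\le\rho\sqrt{P_2}+o(1)$. Since $b^2\le1$, the concavity in Lemma 4(a) also gives

$$\tfrac1nI(X_2;Y_1\mid W_1,V)\ge C\big(b^2(1-\rho^2)P_2\big)-o(1).$$

Now $I(W_1;Y_1)\le I(X_1,X_2;Y_1)-I(X_2;Y_1|W_1,V)$, so

$$R_1(\rho)\le C\big(P_1+b^2P_2+2|b|\,|\langle X_1,X_2\rangle|\big)-C\big(b^2(1-\rho^2)P_2\big)+o(1).$$

Comparison with (3) forces $|\langle X_1,X_2\rangle|\ge\rho\sqrt{P_1P_2}-o(1)$.

The inputs are independent given $V$, so $\langle X_1,X_2\rangle=\langle\bar X_1,\bar X_2\rangle$. By Cauchy–Schwarz, $\|\bar X_1\|^2\to P_1$, and hence $\|X_1-\bar X_1\|\to0$. It follows that

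$$nR_1(\rho)-o(n)\le I(W_1;V)+I(X_1;X_1+Z_1\mid V,W_2)\le I(W_1;V)+o(n).\qquad∎$$

## V. Application to the Half-Duplex CRC

### A. Loss against full cognition

Let $\delta(c)$ be the infimum of $(C(s)-R_1)^++C(P_2)-R_2$ over the capacity region of the model in Section II-B. For $b=0$, this is $C(P_1)+C(P_2)$ minus the sum capacity. Put

$$K=C(P_2)-\frac{P_2}{2(1+P_2)}>0 .$$

**Theorem 4.** *Under (1),*

$$KB^-\le\liminf_{c\to\infty}\delta(c)\log c\le\limsup_{c\to\infty}\delta(c)\log c\le KB^+ .$$

*In particular, if $q_0\le\eta$, then $\delta(c)\log c\to K\big(C(s)-\frac12\log^+q\big)$.*

*Proof.* The function $x\mapsto xC(P_2/x)$ is concave, with derivative $K$ at $x=1$. Hence

$$\bar\tau C(P_2/\bar\tau)\le C(P_2)-K\tau, \tag{11}$$

with equality up to $O(\tau^2)$ as $\tau\to0$.

*1) Achievability:* Fix $0<\epsilon<P_1$ and take $\tau=(B^++\epsilon)/\log c$. In the second phase, use Theorem 1 with powers $P_1$ and $P_2/\bar\tau$. For large $c$, condition (1) still holds, and the required cognition rate is $B^++o(1)$.

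In the first phase, $S_1$ superimposes two Gaussian codewords. One has power $P_1-\epsilon$ and carries a separate primary message part of rate $\tau(C(P_1)-C(\epsilon))$. Both $T_1$ and $S_2$ decode it. The other has power $\epsilon$ and carries $V$. Since $\tau C(c^2\epsilon)\to B^++\epsilon$, the sender $S_2$ decodes $V$ when $c$ is large.

The resulting rates are $R_2=\bar\tau C(P_2/\bar\tau)$ and

$$R_1=\tau C(P_1)+\bar\tau C\!\left(\frac{P_1}{1+b^2P_2/\bar\tau}\right)-\tau C(\epsilon)\ge C(s)-\tau C(\epsilon).$$

The inequality uses the convexity of $x\mapsto C(P_1/(1+b^2x))$. Thus

$$\limsup\delta(c)\log c\le(K+C(\epsilon))(B^++\epsilon),$$

and we let $\epsilon\to0$.

*2) Converse:* Take gains $c\to\infty$ along which $\delta(c)\log c$ tends to its lower limit $\ell$. For each gain, choose a code whose loss is within $o(1/\log c)$ of $\delta(c)$ and whose Fano terms are $o(1/\log c)$. Since $\frac1nI(W_2;Y_2)\le\bar\tau C(P_2/\bar\tau)$, inequality (11) gives $\tau\log c\le\ell/K+o(1)$.

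Let $V$ be everything that $S_2$ hears in the first phase. For $c\ge1$,

$$\tfrac1nI(W_1;V)\le\tau C(c^2P_1/\tau)\le\tau\log c+\tau C(P_1/\tau)\le\ell/K+o(1).$$

These codes satisfy (4), so Theorem 2 gives $\ell\ge KB^-$. ∎

### B. Comparison with Han–Kobayashi PDF-binning

**Corollary 1.** *Let $b=0$ and $0<a^2<1+P_2$. As $c\to\infty$, every sum rate in the Gaussian half-duplex HK-PDF-binning region of [1, Corollary 4] falls short of $C(P_1)+C(P_2)$ by at least $(KC(P_1)-o(1))/\log c$. If $q>1$, coset binning therefore has a strictly larger sum rate for all large $c$.*

*Proof.* We use the symbols of that corollary. It suffices to consider parameters whose rates tend to $(C(P_1),C(P_2))$. The constraint $R_2\le I_{12}-I_1\le\bar\tau C(P_2/\bar\tau)$ shows that the loss is at least $K\tau$. So $\tau\to0$ and $\tau C(\alpha_1^2)\to0$.

Pass to a limit of the second-phase parameters. Then $I_{12}-I_1=C(P_2)$ forces

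$$\gamma_2=\mu\rho=\theta\alpha_2=0,\qquad \mu^2+\theta^2=P_2 .$$

The constraint $R_1+R_2\le I_4+I_{14}-I_1$ becomes

$$C(P_1)\le C(\alpha_2^2)+C\!\left(\frac{\beta_2^2}{\alpha_2^2+(1+P_2)/a^2}\right).$$

Since $(1+P_2)/a^2>1$ and $\alpha_2^2+\beta_2^2\le P_1$, this forces $\beta_2=0$. Hence $I_5\to0$, and $R_1\le I_2+I_5$ gives

$$C(P_1)-o(1)\le I_2\le\tau\log c+o(1).$$

This proves the first claim. The second follows from Theorem 4, since $B^+<C(P_1)$ for $q>1$. ∎

### C. Numerical example

Take $a=1$, $b=0$, $P_1=100$ and $P_2=1$. Then $q=25$ and $\eta=75/101$, so the exact result applies. Full cognition uses $3.33$ bits per channel use, and the earlier lower bound in Remark 3 is $0.49$ bits. The true minimum is

$$B^*=\tfrac12\log_2(101/25)\approx1.01\text{ bits}.$$

In the half-duplex mode, the leading term of the loss of Gaussian HK-PDF-binning is therefore at least $3.3$ times the optimal one.

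## VI. Conclusion

Under (1) and $q_0\le\eta$, lossless binning can do without a part of the primary message of rate exactly $\frac12\log^+q$. Lossless coherent forwarding needs the full primary rate. The same formula fixes the leading cost of half-duplex listening. We leave open whether it remains exact when $\eta<q<1/\eta$, where our bounds differ by less than half a bit.

## Appendix A: Gaussian Tools

The following facts are known. Part (a) is a form of Costa's entropy power inequality [18], part (b) is a variant of the continuity bound in [17], and part (c) is Talagrand's inequality [19]. All vectors have finite second moments, and $F$ is arbitrary side information.

**Lemma 4.**

*(a) Let $f(t)=\frac1nI(M;\sqrt tM+N\mid F)$. Then $f(0)=0$, $f$ is nondecreasing, and both $e^{2f}$ and $f$ are concave. Moreover, $f(t)\le C(t\|M-\phi(F)\|^2)$ for every function $\phi$.*

*(b) Let $Y,Y'\in\mathbb R^{kn}$. Suppose that, given $F$, the law of each is a convolution with $\mathcal N(0,I)$. With $d=\|Y-Y'\|$,*

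$$\tfrac1n|h(Y|F)-h(Y'|F)|\le\sqrt k\,d+d^2/2 .$$

*(c) Let $Y\in\mathbb R^n$ satisfy $\|Y-\phi(F)\|^2\le v(1+2\epsilon)$ and $\frac1nh(Y|F)\ge\frac12\log(2\pi ev)-\epsilon$. Then, on an enlarged probability space, there is $G\sim\mathcal N(0,vI)$, independent of $F$, with $\|Y-\phi(F)-G\|^2\le4v\epsilon$.*

*Proof.* (a) For a fixed value of $F$, the entropy power $E(u)$ of $M+\sqrt uN$ is concave in $u$ [18]. Hence $tE(1/t)$ is concave in $t$. The function $e^{2f}$ is the geometric mean over $F$ of these positive concave functions, so it is concave too. The other claims follow from data processing and the maximum entropy bound.

(b) Fix the value of $F$, and let $\psi=-\log p_Y$, where $Y=M+N$. Then $\nabla\psi(Y)=\mathbb E[N|Y]$ and $\nabla^2\psi=I-\operatorname{Cov}(M|Y)\preceq I$. Therefore

$$h(Y')\le\mathbb E\psi(Y')\le h(Y)+\sqrt{kn\,\mathbb E|Y'-Y|^2}+\tfrac12\mathbb E|Y'-Y|^2 .$$

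Average over $F$, and exchange the roles of $Y$ and $Y'$.

(c) The average divergence of $P_{Y|F}$ from $\mathcal N(\phi(F),vI)$ is at most $2n\epsilon$. By [19], the squared quadratic Wasserstein distance is at most $2v$ times the divergence. Couple optimally for each value of $F$. ∎

We use two consequences of (a) for sequences, with $t_0>0$ fixed:

- If $\|M\|\le1$ and $f(t_0)\to C(t_0)$, then $f(t)\to C(t)$ for all $t\le t_0$.
- If $f(t_0)\to0$, then $f(t)\to0$ for all $t$.

## Appendix B: Proof of Lemma 1

Since the messages are independent,

$$I(W_2;Y_2)\le I(W_2;Y_2|W_1)=I(X;Y_2|W_1)-I(X;Y_2|W_1,W_2),$$

and $I(X;Y_2|W_1)\le nC(P_2)$. By (4) and Lemma 4(a),

$$\tfrac1nI(X;\sqrt tX+N\mid W_1)\to C(t)\qquad(0\le t\le P_2), \tag{12}$$

$$\tfrac1nI(X;\sqrt tX+N\mid W_1,W_2)\to0\qquad(t\ge0). \tag{13}$$

Apply Lemma 4(c) to (12) at $t=P_2$ and at $t=b^2P_2$. We obtain white Gaussian vectors $G_2$ and $G_1$, of variances $1+P_2$ and $1+b^2P_2$, each independent of $W_1$, such that

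$$\|X_2+Z_2-G_2\|\to0,\qquad\|bX_2+Z_1-G_1\|\to0. \tag{14}$$

Both $Z_2$ and $G_2$ are orthogonal to $S$, so $\langle X,S\rangle\to0$.

By Lemma 4(b), $h(Y_1)=h(X_1+G_1)+o(n)$. By (12), $h(Y_1|W_1)=h(G_1)+o(n)$. Thus

$$I(W_1;Y_1)=I(S;\sqrt sS+N)+o(n).$$

Now (4) and Lemma 4(a) give

$$\tfrac1nI(S;\sqrt yS+N)\to C(y)\qquad(0\le y\le s). \tag{15}$$

Since $S$ is independent of $W_2$, this limit is $J(\sqrt yS)$.

Finally, let $O=\lambda X+\mu S+N$. By (13),

$$I(X,S;O|W_2)=I(W_1;O|W_2)+o(n)\le I(W_1;V)+I(W_1;O|V,W_2)+o(n).$$

The pair $(V,W_2)$ determines $X$, so the last mutual information is at most $nC(\mu^2)$. This proves (5). ∎

## Appendix C: Proof of Lemma 2

As quadratic forms in two scalar variables,

$$L_z^2+(y-z)S^2=L_y^2+(q/z-q/y)U^2 .$$

Hence the pairs

$$\big(L_z,\ \sqrt{y-z}\,S\big)\qquad\text{and}\qquad\big(L_y,\ \sqrt{q/z-q/y}\;U\big) \tag{16}$$

differ by an orthogonal $2\times2$ matrix, and their noisy observations are equivalent.

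*1) The value at $z=q/P_2$:* Put $\sigma=y-q/P_2>0$ and $\tilde S=\sqrt\sigma S+N$. The observation of the first pair is $(Y_2,\tilde S)$. By (14) and Lemma 4(b),

$$h(Y_2,\tilde S)=h(aX_1+G_2,\tilde S)+o(n).$$

The pair on the right observes $S$ in independent Gaussian noise, with total signal-to-noise ratio $a^2P_1/(1+P_2)+\sigma=q+y\le s$. So (15) gives

$$\tfrac1nI(X,S;Y_2,\tilde S)\to C(P_2)+C(q+y).$$

Also $I(W_2;Y_2)\le I(W_2;Y_2,\tilde S)\le I(W_2;Y_2|W_1)\le nC(P_2)$, so

$$\tfrac1nI(W_2;Y_2,\tilde S)\to C(P_2). \tag{17}$$

Subtracting, we get $J(L_{q/P_2},\sqrt\sigma S)=C(q+y)$.

*2) Observing $U$ adds nothing:* By (16), we may rotate $(Y_2,\tilde S)$ into

$$O=L_y+N_1,\qquad O'=\sqrt t\,U+N_2,\qquad t=P_2-q/y>0 .$$

The coefficient of $X$ in $O$ is $\sqrt{q/y}$, so $I(W_2;O)\le I(W_2;O|W_1)\le nC(q/y)$. With (17), this gives

$$\tfrac1nI(W_2;O'|O)\ge C(P_2)-C(q/y)-o(1). \tag{18}$$

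On the other hand, $S$ cancels in

$$U-\frac{\sqrt{qy}}{q+y}\,O=\frac{yX-\sqrt{qy}\,N_1}{q+y}.$$

This vector has squared norm at most $y/(q+y)$. By Lemma 4(a),

$$\tfrac1nI(U;O'|O)\le C\!\left(\frac{ty}{q+y}\right)=C(P_2)-C(q/y). \tag{19}$$

Since $I(U;O'|O)=I(W_2;O'|O)+I(U;O'|O,W_2)$, bounds (18) and (19) give $I(U;O'|O,W_2)=o(n)$. By Lemma 4(a), the same holds with any $t'\ge0$ in place of $t$.

So $J(L_y,\sqrt{t'}\,U)$ does not depend on $t'$. By step 1 it equals $C(q+y)$, and (16) completes the proof. ∎

## Appendix D: Proof of Lemma 3

Put $v=(1+s)/(1+q)>1$ and $\kappa=\sqrt q/(1+q)$. For $0<z<q/P_2$, define

$$U_z=\sqrt{z/q}\,(L_z+N')=U+\frac z{\sqrt q}S+\sqrt{z/q}\,N',\qquad F_z=(W_2,U_z).$$

Then $\|U_z-U\|=O(\sqrt z)$, uniformly in $n$. We write $o_z(1)$ for a term that vanishes when first $n\to\infty$ and then $z\to0$.

*1) Conditional entropy:* Let

$$f_z(x)=\lim\tfrac1nI(S;\sqrt xS+N\mid F_z)=J(L_z,\sqrt xS)-J(L_z).$$

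By Lemma 2,

$$e^{2f_z(x)}=(1+q+z+x)\,e^{-2J(L_z)}\qquad\text{for }q/P_2-z<x\le s-q-z .$$

This interval has positive length by (1). The function $e^{2f_z}$ is concave, so it lies below the extension of this affine piece. At $x=0$, this gives $J(L_z)\le C(q+z)$. By monotonicity,

$$f_z(m^2)\ge f_z(m^2-z)\ge C(s)-C(q+z).$$

Therefore

$$\tfrac1nh(mS+N\mid F_z)\ge\tfrac12\log(2\pi ev)-o_z(1). \tag{20}$$

*2) Conditional power:* We have $S-\kappa U=(S-\sqrt qX)/(1+q)$ and $\langle X,S\rangle\to0$. Hence

$$\|mS+N-m\kappa U_z\|^2\le1+\frac{m^2}{1+q}+o_z(1)=v+o_z(1). \tag{21}$$

*3) Gaussian replacement:* By (20), (21) and Lemma 4(c), there is $G\sim\mathcal N(0,vI)$, independent of $(W_2,U_z)$, with $\|mS+N-m\kappa U_z-G\|=o_z(1)$. So $\lambda U+mS+N$ is within $o_z(1)$ of $(\lambda+m\kappa)U_z+G$. By Lemma 4(b),

$$\tfrac1nh(\lambda U+mS+N\mid W_2)=\tfrac1nh\big((\lambda+m\kappa)U_z+G\mid W_2\big)+o_z(1).$$

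The entropy on the right depends only on the joint law of $(W_2,U_z,G)$. We may therefore replace $G$ by a copy that is independent of all other variables. A second use of Lemma 4(b) then replaces $U_z$ by $U$, at a cost of $o_z(1)$.

Subtract $\frac12\log(2\pi e)$ and take the two limits. This gives

$$J(\lambda U+mS)=\tfrac12\log v+\Phi\!\left(\frac{(1+q)(\lambda+m\kappa)^2}{v}\right),$$

which is (6). ∎
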